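# Contextual Bandits with Decision Trees of Unknown Size: When Is Tuning Unnecessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit algorithm can compete with every decision tree that has $s$ leaves at regret $\tilde O(\sqrt{KsT})$, provided that its exploration is tuned to $s$. We show that for ordinary axis-aligned trees this tuning is unnecessary. For any fixed number of real-valued features, one efficient algorithm attains this optimal rate for all $s$ at once, with no model for the rewards and no condition on the context distribution. On a finite grid, the guarantee extends to arbitrary sequences fixed in advance. The geometry of the splits is essential. If the tree splits on an unknown linear combination of three features, then regret $O(\sqrt T)$ for one leaf forces regret $\Omega(s\sqrt T)$ for $s\le T^{1/20}$ leaves, which is tight up to logarithms. Three is the smallest dimension with this behavior: for continuous contexts in the plane, regret $O(s^{2/3}T^{1/2+\delta})$ is attainable against all oblique trees.

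## 1 INTRODUCTION

A new recommendation system must learn which action suits which user while it is already serving them. This is the *contextual bandit problem*. Since no data exist at launch, the designer has little basis for constructing features or for setting the constants that govern exploration.

Elmachtoub et al. (2017) proposed to remove both burdens with decision trees. Their algorithm, TreeBootstrap, lets the data select the size of each tree and explores by resampling. It performs well in their experiments, but it comes with no regret bound. Their proposal raises a question about all algorithms: *can one perform as well without knowing the right tree size as with knowing it?*

The question is delicate because larger trees require more exploration, while the evidence that a larger tree is needed must itself be found by exploring. For general nested policy classes the answer is no (Marinov and Zimmert, 2021). We show that for trees over continuous features the answer depends on which splits are allowed. Below, $K$ is the number of actions, $T$ is the horizon, and $s$ is the number of leaves.

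1. *Axis-aligned trees need no tuning.* In every fixed dimension, one algorithm has regret $\tilde O(\sqrt{KsT})$ against every tree. It uses $K\cdot\mathrm{polylog}(T)$ operations per round (Theorems 1 and 2).

2. *Tuning and feature engineering cannot both be avoided.* Suppose that the rewards follow a tree in a single linear combination of three features. Regret $\tilde O(\sqrt{sT})$ is attainable if either the combination or $s$ is known. If neither is known, the worst-case regrets for one leaf and for $s\le T^{1/20}$ leaves have product $\Omega(sT)$ (Theorem 3).

3. *This trade-off begins exactly in dimension three.* In the plane, a second algorithm beats it by a polynomial factor (Theorem 4).

## 2 LITERATURE REVIEW

Tree-based bandit methods include BanditForest (Féraud et al., 2016), TreeBootstrap, and Thompson sampling with Bayesian additive trees (Deng et al., 2026). The last has a Bayesian regret bound, and a variant has frequentist bounds for smooth rewards. Neyshabouri et al. (2016) implement Exp4 (Auer et al., 2002) efficiently over hierarchical partitions. Their regret grows as $\sqrt s$ when the learning rate is chosen using $s$.

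Adapting to $s$ is an instance of the model selection problem posed by Foster et al. (2020). General methods give regret $\tilde O(B+KsT/B)$ for a user-chosen $B$ (Agarwal et al., 2017; Marinov and Zimmert, 2021). To our knowledge, this was also the best assumption-free guarantee for trees. Marinov and Zimmert show that free adaptation is impossible in general. Their stochastic instances have one context coordinate per policy, and their tight stochastic bound covers algorithms that select a policy before seeing the context. Theorem 3 uses three coordinates and covers all algorithms. Krishnamurthy et al. (2024) obtain free adaptation under realizability and a diminishing-returns condition. We assume neither.

The closest algorithmic work concerns non-contextual bandits that change over time. Auer et al. (2019) and Chen et al. (2019) introduced randomly scheduled exploration at many scales. Zhang (2026) attains near-optimal switching regret against an oblivious adversary. That algorithm collects credit from subroutines on time intervals and doubles a main learning rate when the credit passes a threshold. Our first algorithm uses this design. We carry it from time intervals to overlapping partitions of the context space, whose cells are visited in an arbitrary interleaved order. Switching regret is the special case $x_t=t$.

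Our basic learner combines specialists (Freund et al., 1997) with implicit exploration (Neu, 2015). It gives a baseline a dominant prior weight, as in Even-Dar et al. (2008). The benefit of concentrating samples in small regions is familiar from active testing (Balcan et al., 2012). Our lower bound uses the sparse-mixture calculation of minimax testing (Baraud, 2002). The planar algorithm uses a tree of polynomial partitions (Guth and Katz, 2015), a device from range searching (Agarwal et al., 2013).

## 3 PROBLEM FORMULATION

There are $K\ge2$ actions and $T\ge2$ rounds. In round $t$ the algorithm sees a context $x_t$, chooses $a_t$, and observes only the entry $r_{t,a_t}$ of a vector $r_t\in[0,1]^K$. Its regret against a policy $\pi$ after $t$ rounds is

$$R(t,\pi)=\sum_{\tau\le t}\big(r_{\tau,\pi(x_\tau)}-r_{\tau,a_\tau}\big).$$

In the *oblivious model*, the pairs $(x_t,r_t)$ form an arbitrary sequence fixed before play. In the *stochastic model*, they are i.i.d. from an unknown distribution, with $x_t\in\mathbb R^M$. We then write $p(a,x)=E[r_{t,a}\mid x_t=x]$. If $\pi(x)$ maximizes $p(\cdot,x)$, then $E\,R(T,\pi)$ is the expected cumulative regret studied by Elmachtoub et al. (2017).

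## 4 PRELIMINARIES

### 4.1 DECISION TREES

A tree policy assigns an action to each leaf of a binary decision tree. It is *axis-aligned* if every split compares one feature with a threshold. It is *oblique* if splits may be arbitrary halfspaces.

Our first algorithm is given $D$ finite partitions $\mathcal P_1,\dots,\mathcal P_D$ of the context space, with $Q$ cells in total. A policy has *$S$ pieces* if the space is a disjoint union of at most $S$ of these cells, on each of which the policy is constant. The pieces may come from different partitions.

### 4.2 EXPONENTIAL WEIGHTS WITH SPECIALISTS

A *specialist* recommends an action in the rounds when it is awake. The *basic learner* with rate $\eta\in(0,1]$ holds a positive weight for each of finitely many specialists. It follows an awake specialist drawn in proportion to weight. Let $q_t$ be the resulting action distribution, and set

$$\hat c_t(a)=\frac{(1-r_{t,a})\mathbf 1\{a_t=a\}}{q_t(a)+\eta}.$$

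The learner multiplies the weight of each awake specialist recommending $a$ by $e^{-\eta\hat c_t(a)}$. It then rescales the awake weights to restore their previous total.

**Lemma 1.** *Run the basic learner on a fixed sequence of $n$ rounds. Let $U$ be a fixed set of specialists of which exactly one is awake in each round, and let $u_t$ be its recommendation. Suppose that $\sum_{j\in U}\ln(\text{final weight of }j/\text{initial weight of }j)\le\lambda$ always. Then for every $\ell>0$, with probability at least $1-2e^{-\ell}$,*

$$\sum_{t\le n}(r_{t,u_t}-r_{t,a_t})\le\frac{\lambda+3\ell}{\eta}+2\eta Kn.$$

*The expectation of the left side is at most $\lambda/\eta+2\eta Kn$.*

## 5 THE CREDIT ALGORITHM

### 5.1 LETTING EXPLORATION PAY FOR ITSELF

A *main learner* with rate $\eta$ spends about $\eta KT$ on exploration. Suppose that a good policy beats it by a total of $A_C$ on a cell $C$. A learner confined to $C$ can recover much of that amount if its rate is about $1/A_C$. We cannot afford this rate everywhere, but we can afford it on a random fraction $\eta A_C$ of the cells. Ignoring logarithms, the expected gain over $S$ pieces is then

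$$\eta\sum_C A_C^2\ \ge\ \frac{\eta}{S}\Big(\sum_CA_C\Big)^2 .$$

This exceeds $\eta KT$ as soon as the main learner's regret exceeds $\sqrt{KST}$. We therefore double $\eta$ whenever the observed gain can pay for doing so. The rule never refers to $S$.

Let $L=\lceil\log_2(KT)\rceil$, $\Lambda=DL$, and $\ell=6\ln(KQT)$. The algorithm uses two kinds of basic learner.

- The **main learner** has a specialist $(C,a)$ of initial weight $1$ for every cell $C$ and action $a$. It is awake on $C$ and recommends $a$.
- A **probe** on $\mathcal P_d$ has the specialists $(C,a)$ with $C\in\mathcal P_d$, each of initial weight $1/(KQ)$. Each such cell also has a specialist $(C,\bot)$ of initial weight $1$, which is awake on $C$ and repeats the main learner's suggestion.

> **Algorithm 1: TreeCredit()**
>
> Set $\eta=(KT)^{-1/2}$ and start an epoch.
>
> **At the start of an epoch:** set $W=0$ and create a new main learner with rate $\eta$. For each $d\le D$ and $0\le i<L$ with $2^i\eta\le1$, create a new probe $(d,i)$ on $\mathcal P_d$ with rate $2^i\eta$. Independently *open* each of its cells with probability $2^{-i}$.
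>
> **In round $t$:**
> 1. Observe $x_t$, draw a suggestion $b_t$ from the main learner, and toss a fair coin.
> 2. On heads, play $a_t=b_t$, update the main learner, and subtract $r_{t,a_t}$ from $W$.
> 3. On tails, draw one of the $\Lambda$ pairs $(d,i)$ uniformly, and let $C\in\mathcal P_d$ contain $x_t$. If the probe exists, $C$ is open for it, and at most $2^{-i}T$ contexts of this epoch (including $x_t$) lie in $C$, let the probe choose $a_t$ and update it. Otherwise play $a_t=b_t$. In both cases add $r_{t,a_t}$ to $W$.
> 4. If $W\ge100\Lambda\ell\,\eta KT$, double $\eta$ and start a new epoch.

The main learner never sees the feedback from tails rounds. Its mistakes are therefore independent of which cells are open. With lazy initialization, a round takes $O(DK)$ arithmetic and dictionary operations, besides locating $x_t$ in each partition.

### 5.2 REGRET GUARANTEES

**Theorem 1.** *In the oblivious model, let $\pi$ be any policy with $S$ pieces. With probability at least $1-T^{-2}$, TreeCredit satisfies*

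$$R(t,\pi)\le C\,D^2\ell^5\sqrt{KST}\qquad\text{for all }t\le T,$$

*where $C$ is an absolute constant.*

Every leaf of an axis-aligned tree is a union of few dyadic boxes, and the dyadic boxes form few partitions. This gives our main positive result.

**Theorem 2.** *Fix $M$. There are algorithms that do not depend on $s$ and satisfy the following bounds for every $s$ and every axis-aligned tree policy $\pi$ with $s$ leaves.*

*(a) In the oblivious model on $\{1,\dots,N\}^M$,*
$$E\,R(T,\pi)\le C_M\ln^{3M+5}(KNT)\sqrt{KsT}.$$

*(b) In the stochastic model on $\mathbb R^M$, for every distribution and without knowledge of $T$,*
$$E\,R(T,\pi)\le C_M\ln^{3M+5}(KT)\sqrt{KsT}.$$

The rate is optimal up to logarithms even when $s$ is known. Indeed, $s$ leaves can hold $s$ independent $K$-armed bandits, which force regret $\Omega(\sqrt{KsT})$ when $Ks\le T$ (Auer et al., 2002). The rewards need not follow a tree, so the algorithm automatically competes with the size that best balances approximation error against regret.

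Including time as a feature in part (a) also covers policies that change over time. Part (a) cannot be extended to adaptive adversaries, by the switching lower bound of Marinov and Zimmert (2021). All proofs are in the Supplementary Materials.

## 6 OBLIQUE TREES

### 6.1 THE COST OF ONE UNKNOWN DIRECTION

For oblique trees in the stochastic model, the standard approach gives

$$E\,R(T,\pi)=O\big(B+KMsT\ln(KT)/B\big)\tag{1}$$

for any chosen $B\in[1,T]$. To see this, keep one halfspace for each way of splitting the first $\lceil B\rceil$ contexts. By the Vapnik–Chervonenkis (VC) bound, rounding a split to its representative affects expected mass $O(M\ln T/B)$. Then apply Lemma 1 to the resulting trees with at most $T$ leaves, using $\eta=B/(KT)$ and weights that give $\lambda=O(sM\ln(KT))$.

We show that this trade-off cannot be improved. Let $\mathcal I_s$ consist of the two-action problems with binary rewards in which contexts are uniform on the unit ball of $\mathbb R^3$, $p(1,\cdot)$ is constant, and

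$$p(2,x)=g(u\cdot x)$$

for a unit vector $u$ and a step function $g$ with at most $s$ pieces. The optimal policy is then an oblique tree with at most $s$ leaves, all of whose splits are parallel. For a given algorithm, let $R_s$ be its worst expected regret over $\mathcal I_s$ against the optimal policy.

**Theorem 3.** *There is an absolute constant $c>0$ such that every algorithm satisfies*
$$R_1R_s\ge c\,sT\qquad\text{for all }1\le s\le T^{1/20}.$$

Bound (1) matches this up to logarithms for every $\sqrt T\le B\le\sqrt{sT}$. If $s$ is known, (1) gives regret $\tilde O(\sqrt{sT})$. If $u$ is known, Theorem 2(b) gives the same rate for all $s$ using the feature $u\cdot x$. The polynomial loss arises only when both are unknown.

The reason is that an algorithm which does not know $u$ cannot concentrate its exploration inside a leaf.

### 6.2 THE PLANE

**Theorem 4.** *For every $\delta>0$, $K$, and $T$, there is an algorithm with the following property. In the stochastic model on $\mathbb R^2$, if the contexts have a density, then for every $s$ and every oblique tree policy $\pi^*$ with $s$ leaves,*
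$$E\,R(T,\pi^*)\le C_{\delta,K}\,s^{2/3}T^{1/2+\delta}.$$

Taking $s=\lfloor T^{1/20}\rfloor$ and $\delta<1/120$ shows that Theorem 3 has no planar analogue. The algorithm keeps a separate credit for each node in a hierarchy of regions. A gain found in one small region pays for exploring its parent, and this continues up to the root. We make no claim of computational efficiency for this algorithm.

## 7 CONCLUSION

For axis-aligned trees in any fixed dimension, optimal regret up to logarithms requires neither a reward model nor a tuned exploration level. A single unknown direction among three features destroys this property.

Our constants and logarithmic factors are too large to recommend TreeCredit for practice as written, and we prove no upper bound for TreeBootstrap itself. Two questions remain open: the optimal exponent of $s$ in the plane, which lies between $1/2$ and $2/3$, and the trade-off for oblique trees with more than $T^{1/20}$ leaves.

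---

# Supplementary Materials

All lemmas are proved in Section E. We use two standard tail bounds, in which each inequality fails with probability at most $e^{-\ell}$.

- *Chernoff.* A sum $X$ of independent variables in $[0,b]$ satisfies $\frac12EX-b\ell\le X\le2EX+b\ell$.
- *Azuma.* A sum of $n$ martingale differences, each conditionally confined to an interval of length $2$, is at most $\sqrt{2\ell n}$.

## A Proof of Theorem 1

Fix an epoch and condition on the history before it. Let $\eta$ be its rate and put $\Phi=\eta KT$. Then $\Phi\ge\sqrt{KT}$ and $1/\eta\le\Phi$. Since $W\le T$, doubling never takes $\eta$ above $1$, so there are at most $L$ epochs.

For the analysis, continue the epoch to time $T$, ignoring step 4. Fix a time $t$. With sums running from the start of the epoch to $t$, define

$$A=\sum_\tau(r_{\tau,\pi(x_\tau)}-r_{\tau,b_\tau}),\qquad G=\sum_\tau(r_{\tau,a_\tau}-r_{\tau,b_\tau}).$$

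The regret over these rounds is $A-G$. Let $W$ denote the credit at time $t$, and put $\Phi^*=\sqrt{KST}$.

**Lemma 2.** *With probability at least $1-10QLe^{-\ell}$:*

1. *$|W-G|\le\ell\Phi$ and $G\ge-8\Lambda\ell\Phi$;*
2. *$A\le8S\ell/\eta+5\ell\Phi$;*
3. *if $G\le102\Lambda\ell\Phi$, then $A\le900\Lambda^2\ell^2(\Phi+\Phi^*)$.*

Take a union bound over epochs and times. The failure probability is at most $10QL^2Te^{-\ell}\le T^{-2}$. Assume that there is no failure, and stop the algorithm at any round.

*Epochs with $\Phi\le\Phi^*$.* Throughout an actual epoch, $W\le100\Lambda\ell\Phi+1$. Part 1 gives $G\le102\Lambda\ell\Phi$, so part 3 applies. Each such epoch has regret $O(\Lambda^2\ell^2\Phi^*)$.

*Epochs with $\Phi>\Phi^*$.* Here $S/\eta=(\Phi^*)^2/\Phi\le\Phi$, so $A\le13\ell\Phi$. The regret of the epoch is therefore at most $21\Lambda\ell\Phi$. If the epoch has been completed, then $G\ge(100\Lambda-1)\ell\Phi$, and its regret is at most $-86\Lambda\ell\Phi$.

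Among these epochs, only the last can thus have positive regret. If its $\Phi$ is at most $2\Phi^*$, that regret is at most $42\Lambda\ell\Phi^*$. Otherwise it has a completed predecessor with parameter $\Phi/2>\Phi^*$. The predecessor's regret is at most $-43\Lambda\ell\Phi$, which more than offsets it.

The total is $O(L\Lambda^2\ell^2\Phi^*)$. Since $\Lambda=DL$ and $L\le\ell$, the theorem follows. ∎

## B Proof of Theorem 2

(a) Enlarge the grid so that $N=2^h$ with $h\ge1$. For each $(k_1,\dots,k_M)\in\{0,\dots,h\}^M$, take the partition into dyadic boxes with side lengths $2^{k_1},\dots,2^{k_M}$. Then $D=(h+1)^M$ and $Q\le(2N)^M$.

An interval is a disjoint union of at most $2h$ dyadic intervals. Every leaf is a box, so $\pi$ has $s(2h)^M$ pieces. Apply Theorem 1. Its failure event adds at most $1/T$ to the expectation.

(b) Play the first two rounds arbitrarily. For $n=2,4,8,\dots$, run part (a) with horizon $n$ on rounds $n+1,\dots,2n$. In this block, encode each feature by one plus the number of its first $n$ observed values that are strictly smaller than its current value. Encoded contexts lie in $\{1,\dots,2n\}^M$.

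Consider a split $x^{(j)}\le z$ or $x^{(j)}<z$ of $\pi$. Replace it by $x^{(j)}\le z'$, where $z'$ is the largest of the first $n$ values of feature $j$ that satisfies the split. Take $z'=-\infty$ if there is none. The new split is a threshold on the encoded feature.

The two splits disagree on a fresh context only if its value is the unique largest one satisfying the original split among $n+1$ i.i.d. values. By symmetry, this has probability at most $1/(n+1)$. Replacing all splits therefore loses at most $\min(s,n)\le\sqrt{sn}$ in expected reward during the block.

Conditionally on the data, the bound of part (a) applies to the modified tree. By Theorem 1 it also applies to an unfinished block. Summing over $n<T$ proves the claim. ∎

## C Proof of Theorem 3

Given a unit vector $u$, an offset $z$, a width $w$, and an integer $m$, define the slabs

$$J_j=\{x\in\mathbb R^3:(j-1)w\le u\cdot x-z<jw\},\qquad j=1,\dots,m.$$

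**Lemma 3.** *Let $X\subset\mathbb R^3$ have at most $n$ points. Suppose that each is within distance $mw$ of at most $40$ points of $X$, itself included. Draw $u$ uniformly from the sphere and, independently, $z$ uniformly from $[-1/2,0]$. Then the probability that some slab contains at least $m$ points of $X$ is at most $324\,nw/m$.*

Let $B=R_1$. The two-armed minimax bound gives $B\ge\sqrt T/20$ (Bubeck and Cesa-Bianchi, 2012, Section 3.3). Fix a sufficiently small absolute constant $c_0>0$. If $B^2\ge c_0sT$, we are done, because $R_s\ge B$.

Assume instead that $B^2<c_0sT$. Then $s>1/(400c_0)$, so $s$ and $T\ge s^{20}$ may be taken larger than any given absolute constant. Set

$$\varepsilon=1/s,\qquad m=s^2,\qquad n=64Bs,\qquad w=10^{-4}m/n.$$

The two bounds on $B$ imply

$$mw\le s^3/\sqrt T\le T^{-7/20},\qquad Tw\ge\sqrt{sT}\ge s^{10}.\tag{2}$$

All of our instances have

$$p(1,x)=\tfrac12+\tfrac\varepsilon4,\qquad p(2,x)=\tfrac12+\tfrac\varepsilon2f(x),$$

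where $f$ equals $f_j\in\{-1,0,1\}$ on $J_j$ and vanishes outside the slabs. Let $\mathcal E$ be the event that action 2 is played fewer than $m$ times in every slab.

**The null instance.** Let $P_0$ be the law of the interaction when $f=0$. It does not depend on $(u,z)$. Each play of action 2 costs $\varepsilon/4$. By Markov's inequality, that action is played more than $n$ times with probability at most $1/16$.

By (2), the probability that some context has $40$ others within distance $mw$ is at most

$$T\big(T(mw)^3\big)^{40}\le1/T.$$

Outside these two events, apply Lemma 3 to the contexts at which action 2 was played. The average of $P_0(\mathcal E)$ over $(u,z)$ is at least $1-1/16-1/T-0.0324\ge0.9$. Fix $(u,z)$ with $P_0(\mathcal E)\ge0.9$.

**A sparse alternative.** Put $\rho=1/(100s)$. Draw the $f_j$ independently, with values $+1$ and $-1$ having probability $\rho/2$ each. Let $P_1$ be the joint law of $f$ and the interaction.

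Generate the rewards of action 2 in each slab from a list drawn in advance. The event $\mathcal E$ is determined by the first $m$ entries of each list, together with independent variables whose law does not depend on $f$.

Under both $P_0$ and $P_1$, the lists are independent. The $\chi^2$-divergence of one truncated list under $P_1$ from its law under $P_0$ is

$$\rho^2\left(\frac{(1+\varepsilon^2)^m+(1-\varepsilon^2)^m}{2}-1\right)\le\rho^2,$$

because $m\varepsilon^2=1$. The divergence for all $m$ lists is at most $e^{m\rho^2}-1=e^{10^{-4}}-1$. Their total variation distance is therefore below $0.01$, and $P_1(\mathcal E)\ge0.89$.

**The regret.** By Chernoff bounds, each of the following events has probability tending to one as $s$ grows.

- At most $(s-1)/2$ of the $f_j$ are nonzero, so the instance belongs to $\mathcal I_s$. The expected number is $s/100$.
- At least $s/400$ of the $f_j$ equal $+1$. The expected number is $s/200$.
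- Every slab receives at least $Tw/4$ contexts. Here we use (2) and the fact that $u\cdot x$ has density $\frac34(1-y^2)\ge\frac12$ for $|y|\le\frac12$.

These events and $\mathcal E$ hold together with probability at least $1/2$. In that case, action 1 is played at least $Tw/4-m\ge Tw/8$ times in each positive slab. Hence

$$\sum_t\Big(\max_ap(a,x_t)-p(a_t,x_t)\Big)\ge\frac s{400}\cdot\frac{Tw}8\cdot\frac\varepsilon4=\frac{Tw}{12800}.$$

This sum is always nonnegative, and its expectation on each instance is the expected regret. Averaging over the instances that lie in $\mathcal I_s$ gives $R_s\ge Tw/25600$. The right side is an absolute constant times $sT/B$. ∎

## D Proof of Theorem 4

In this section, $O(\cdot)$ hides constants depending on $\delta$ and $K$. We redefine $\ell=C\ln T$, where $C=C(\delta,K)$ is large enough that $\ell$ exceeds every such constant used below. We invoke polynomially many events that each fail with probability $O(e^{-\ell})$. All of them hold with probability at least $1-1/T$, so their failure adds $O(1)$ to the regret.

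The algorithm keeps a randomized *incumbent* policy $\pi$, initially arbitrary. It works in stages indexed by $n=2,4,8,\dots$. A stage first plays $\pi$ for $n$ rounds and records the contexts. It uses this sample to build a hierarchy, and then makes $\lceil\ell^2\rceil$ passes through it. Let $\mu$ be the context distribution and $\hat\mu$ the empirical distribution of the sample.

### D.1 The hierarchy

We use the polynomial partitioning theorem (Guth and Katz, 2015). It provides an absolute constant $C_0\ge1$ with the following property. For every finite $X\subset\mathbb R^2$ and integer $d\ge1$, there is a nonzero polynomial of degree at most $d$ such that the complement of its zero set has at most $C_0d^2$ connected components, each containing at most $C_0|X|/d^2$ points of $X$.

Fix $d$ with $(d^2/C_0)^\delta\ge2\sqrt{C_0}$. The root of the hierarchy is $\mathbb R^2$. A node with at least $\ell^3$ sample points is *internal*. We apply the theorem to these points, and the node's children are its intersections with the components. All other nodes are *terminal*. Since $\mu$ has a density, the children partition their parent up to a null set.

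An internal node at depth $j$ satisfies $1/n\le\hat\mu(v)\le(C_0/d^2)^j$. Hence $j\le\ln n/\ln(d^2/C_0)$.

The components are semialgebraic sets of complexity bounded in terms of $d$ (Basu et al., 2006). All possible nodes therefore lie in a class whose growth function at $2n$ is $n^{O(\ln n)}$. The relative VC inequalities (Boucheron et al., 2005, Section 5.1) give $\mu\le2\hat\mu+O(\ell^2/n)$ and $\hat\mu\le2\mu+O(\ell^2/n)$ uniformly over this class. Thus

$$\tfrac14\le\frac{\mu(v)}{\hat\mu(v)}\le4\ \text{ for internal }v,\qquad\mu(v)\le\frac{4\ell^3}{n}\ \text{ for terminal }v.\tag{3}$$

A halfplane *crosses* $v$ if both it and its complement meet $v$. A line meets at most $d+1$ components of a polynomial partition, so a halfplane crosses at most $(d+1)^j$ nodes at depth $j$. Consequently, for each halfplane,

$$\sum_{v\text{ internal and crossed}}\sqrt{\mu(v)}\le2\sum_{j\le\ln n/\ln(d^2/C_0)}\big(2\sqrt{C_0}\big)^j=O(n^\delta).\tag{4}$$

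Choose one *canonical* halfplane for each of the $O(n^2)$ subsets of the sample cut out by halfplanes. Let $\psi^*$ be $\pi^*$ with every split replaced by its canonical version. The VC bound for symmetric differences shows that the two policies differ on mass $O(s\ell/n)$.

Let $s_v$ count the splits of $\psi^*$ that cross $v$. On $v$, the policy $\psi^*$ agrees with a canonical tree having at most $s_v$ splits. The *gain* of a policy $\phi$ on $v$ is $E[(r_{\phi(x)}-r_{\pi(x)})\mathbf 1\{x\in v\}]$. Let $\Delta_v$ be the gain of $\psi^*$. In analyzing the policy produced by a stage we assume $s\le n$, since otherwise the bound we prove for it is trivial.

### D.2 Tests and passes

A *test* of an internal node $v$ at rate $\eta\in(0,1]$ lasts $n$ rounds. It groups the first $2m$ visits to $v$ into pairs, where $m=\lfloor n\hat\mu(v)/16\rfloor$. The first visit of each pair uses $\pi$, and the second uses a basic learner with rate $\eta$. All later visits use $\pi$.

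The learner's specialists are always awake. They are $\pi$, with weight $1$, and every canonical tree with $k\le n$ splits, with weight $\eta^2e^{-\ell(k+1)}$. The tree weights sum to at most $\eta^2$.

Let $Z$ be the average, over pairs, of the second reward minus the first. The test returns the average of the learner's $m$ randomized policies, with the *certificate*

$$\gamma=\tfrac14\hat\mu(v)\big(Z-\sqrt{2\ell/m}\big).$$

If there are too few visits, or if this number is negative, it returns $\pi$ with $\gamma=0$.

**Lemma 4.** *Assume (3). Over any initial segment of a test, the expected loss relative to $\pi$ is at most $\eta Kn\mu(v)$. With probability $1-O(e^{-\ell})$, the returned policy has gain at least $\gamma$ on $v$, and*

$$\gamma\ge\frac{\Delta_v}{16}-C_1\Big(\eta\mu(v)+\frac{\ell(1+s_v)}{\eta n}\Big),\tag{5}$$

*where $C_1\ge1$ depends only on $K$.*

A *pass* assigns each node a policy and a certificate $\gamma_v$, working from the bottom up. Terminal nodes receive $(\pi,0)$. Internal nodes at the same depth are disjoint and are processed simultaneously, with $\pi$ used elsewhere. For such a node $v$, let $\Gamma_v$ be the sum of its children's certificates.

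1. For $n$ rounds, play the children's policies on their respective regions. This combined policy has certificate $\Gamma_v$.
2. If $\Gamma_v>0$, test $v$ at rate $\Gamma_v/(4K\hat\mu(v))$. This rate is at most $1$, since $\Gamma_v\le\hat\mu(v)/4$ by induction.
3. Test $v$ at rate $\min\{1,1/(\xi_v\sqrt n)\}$, with independent uniform variables $\xi_v\in(0,1)$.
4. Among these policies, keep one with the largest certificate.

At the end of the pass, the root's policy becomes the incumbent. Since certificates are nonnegative, the incumbent's value never decreases.

Step 1 earns at least $n\Gamma_v$ in expectation relative to $\pi$, before step 2 loses at most that amount. Step 3 loses $O(\sqrt n\ln n)$ in expectation per depth. Any initial segment of a pass therefore loses $O(\ell^2\sqrt n)$ in expectation relative to $\pi$.

### D.3 Progress in one pass

Let $\Delta$ be the gain of $\psi^*$ at the root, and put $C_2=32(1+C_1)$. Suppose that

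$$\Delta\ge\Delta_0:=\ell^3s^{2/3}n^{\delta-1/2}.$$

We show that an event of probability at least $1/3$, depending only on the $\xi_v$, makes the root's certificate at least $\Delta/C_2$. Define

$$\sigma=\Delta\sqrt n/\ell^2\ge1,\qquad\theta(v)=\ell^2\sqrt{(1+s_v)\mu(v)/n}.$$

Call $v$ *light* if $1+s_v\le\sigma$, and *heavy* otherwise. Since $\Delta_0\le\Delta\le1$, the root is internal and satisfies $\Delta\ge\theta(\text{root})$.

**Selecting nodes.** Descend from the root. On reaching a light node, select it and stop there. At a heavy node $v$, discard each child $v'$ with $\Delta_{v'}<\theta(v)$, and continue into the others. By (3), terminal children are always discarded.

For heavy $v$ we have $\sqrt{1+s_v}\le2s_v/\sqrt\sigma$. Each node has $O(1)$ children, so (4) bounds the total discarded gain by

$$O\Big(\frac{\ell^2}{\sqrt{n\sigma}}\sum_{v\text{ internal}}s_v\sqrt{\mu(v)}\Big)=O\Big(\frac{\ell^2sn^\delta}{\sqrt{n\sigma}}\Big)\le\frac\Delta2.$$

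The last step uses $\sigma\ge\ell s^{2/3}n^\delta$. The selected nodes thus have total gain at least $\Delta/2$. Moreover, $\theta$ does not increase down the hierarchy, so every node $v$ on a path to a selected node satisfies $\Delta_v\ge\theta(v)$.

**Finding a first gain.** For a selected node $v$, inequality (5) gives $\gamma\ge\Delta_v/32$ whenever the rate lies between

$$\eta_-=\frac{64C_1\ell(1+s_v)}{n\Delta_v}\qquad\text{and}\qquad\eta_+=\frac{\Delta_v}{64C_1\mu(v)}<1.$$

Because $\Delta_v\ge\theta(v)$, we have $\eta_+\ge2\eta_-$. Ignore the selected nodes with $\eta_+<2/\sqrt n$. Their total gain is at most $128C_1/\sqrt n\le\Delta/4$.

For each remaining node, put $y=\max(\eta_-,n^{-1/2})$, so that $[y,2y]\subset[\eta_-,\eta_+]$. Since the node is light, the rate in step 3 falls in $[y,2y]$ with probability

$$\frac1{2y\sqrt n}\ge\frac12\min\Big\{1,\frac{4\Delta_v}{\Delta}\Big\}.$$

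These events are independent, and their probabilities sum to at least $1/2$. Hence, with probability at least $1-e^{-1/2}>1/3$, some selected node obtains $\gamma_v\ge\Delta_v/32$.

**Climbing to the root.** Suppose that a node $v'$ on the path from this node to the root has $\gamma_{v'}\ge\Delta_{v'}/C_2$. Its parent $v$ then has $\Gamma_v\ge\theta(v)/C_2$, because $v'$ was not discarded. At the rate $\eta$ of step 2, (3) gives $\eta\mu(v)\le\Gamma_v$ and

$$\frac{C_1\ell(1+s_v)}{\eta n}\le\frac{16KC_1\theta(v)^2}{\ell^3\Gamma_v}\le\frac{\theta(v)}{32}\le\frac{\Delta_v}{32}.$$

By (5) and step 4,

$$\gamma_v\ge\max\{\Gamma_v,\ \Delta_v/32-C_1\Gamma_v\}\ge\Delta_v/C_2.$$

By induction, this holds at the root.

### D.4 Summing the regret

While $\Delta\ge\Delta_0$, each pass has conditional probability at least $1/3$ of the event above, which multiplies $\Delta$ by at most $1-1/C_2$. By Azuma's inequality, $\Delta<\Delta_0$ at the end of the stage, except with probability $e^{-\ell}$. The incumbent's expected reward per round is then below that of $\pi^*$ by at most

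$$\min\{1,\ \Delta_0+O(s\ell/n)\}=O\big(\ell^3s^{2/3}n^{\delta-1/2}\big).$$

The next stage has $O(\ell^3n)$ rounds and loses $O(\ell^4\sqrt n)$ relative to its incumbents. Summing over $n\le2T$ gives expected regret $O(\ell^6s^{2/3}T^{1/2+\delta})$. Running the algorithm with $\delta/2$ absorbs the logarithms. ∎

## E Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Write $c_t(a)=1-r_{t,a}$. In round $t$, the log-weight of the awake member of $U$ increases by

$$-\eta\hat c_t(u_t)-\ln\sum_aq_t(a)e^{-\eta\hat c_t(a)}\ \ge\ -\eta\hat c_t(u_t)+\eta\sum_aq_t(a)\hat c_t(a)-\frac{\eta^2}2\sum_aq_t(a)\hat c_t(a)^2.$$

We have $\sum_aq_t(a)\hat c_t(a)=c_t(a_t)-\eta\sum_a\hat c_t(a)$ and $q_t(a)\hat c_t(a)\le1$. Summing over rounds gives

$$\sum_tc_t(a_t)\le\frac\lambda\eta+\sum_t\hat c_t(u_t)+\frac{3\eta}2\sum_{t,a}\hat c_t(a).\tag{6}$$

The expectation bound follows from $E\hat c_t(a)\le c_t(a)$.

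Next, $y/(1+y)\le\ln(1+y)$ implies $e^{\eta\hat c_t(a_t)}\le1+\eta c_t(a_t)/q_t(a_t)$. For any fixed set $F$ of actions, it follows that

$$E\Big[e^{\eta\sum_{a\in F}\hat c_t(a)}\,\Big|\,\text{past}\Big]\le e^{\eta\sum_{a\in F}c_t(a)}.$$

Apply Markov's inequality to the product over rounds, first with $F=\{u_t\}$ and then with all actions. With probability at least $1-2e^{-\ell}$,

$$\sum_t\hat c_t(u_t)\le\sum_tc_t(u_t)+\ell/\eta,\qquad\eta\sum_{t,a}\hat c_t(a)\le\eta Kn+\ell.$$

Substitute these in (6) and use $\eta\le1$. ∎

**Proof of Lemma 2.** Let $\zeta_\tau$ be $+1$ on tails and $-1$ on heads. Then $W-G=\sum_\tau\zeta_\tau r_{\tau,b_\tau}$. Azuma's inequality gives $|W-G|\le\sqrt{2\ell T}\le\ell\Phi$.

*The main learner.* Put $g_\tau=r_{\tau,\pi(x_\tau)}-r_{\tau,b_\tau}$, so that

$$A=2\sum_{\text{heads}}g_\tau+\sum_\tau\zeta_\tau g_\tau.$$

Condition on the coins and apply Lemma 1 to the heads rounds, taking the specialists $(C,\pi(C))$ over the pieces $C$ of $\pi$. No weight exceeds $KQ$, so $\lambda=S\ell$ is valid. Azuma's inequality bounds the second sum by $\ell\Phi$. This proves part 2.

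*Assigning pieces to probes.* For any cell $C$, let $n_C$ count the contexts in $C$ during the rounds considered. This number is deterministic. For a piece $C\in\mathcal P_d$, let $A_C$ be the sum of $g_\tau$ over its visits. Let $A_{C,i}$ be the same sum restricted to tails rounds in which $(d,i)$ was drawn.

Call a piece *significant* if $n_C\ge1$ and

$$y_C:=A_C/(4\Lambda)\ge4\ell\sqrt{Kn_C}.$$

By Azuma's inequality, $A_{C,i}\ge A_C/(2\Lambda)-\sqrt{2\ell n_C}$ for all pieces and all $i$. For significant pieces, this gives $A_{C,i}\ge y_C$.

Assign each significant piece the least index $i(C)\ge0$ with $2^{i(C)}\eta y_C\ge2\ell$. If $i(C)=0$, the piece is always open and $n_C\le T$. If $i(C)\ge1$, then

$$y_C<\frac{2\ell}\eta,\qquad2^{i(C)}\eta<\frac{4\ell}{y_C}\le1,\tag{7}$$

so the assigned probe exists. Moreover, since $\eta^2KT\ge1$,

$$n_C\le\frac{y_C^2}{16\ell^2K}\le\frac{y_C}{8\ell K\eta}\le\frac{\eta Ty_C}{8\ell}\le2^{-i(C)}T.$$

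Thus the visit limit never stops a probe on a piece assigned to it.

*The gain of the probes.* Probe $(d,i)$ acts at most $\sum_{C\text{ open}}\min(n_C,2^{-i}T)$ times. This sum has mean at most $2^{-i}T$. By Chernoff's inequality it is at most $2\ell\,2^{-i}T$.

Condition on all coins, drawn pairs, suggestions, and open cells. None of these depends on a probe's internal randomness, so each probe now faces a fixed sequence. Apply Lemma 1 to it, taking $(C,\pi(C))$ on the $k$ open pieces assigned to it and $(C,\bot)$ on its other cells.

The total weight in each cell stays equal to $1+1/Q$, so $\lambda=1+k\ell$ is valid. The probe's contribution to $G$ is therefore at least

$$\sum_{C\text{ assigned and open}}\Big(A_{C,i}-\frac{\ell}{2^i\eta}\Big)-8\ell\Phi.$$

Let $Y$ be the sum of $y_C$ over the significant pieces that are open for their assigned probes. Summing over probes gives

$$G\ge Y/2-8\Lambda\ell\Phi.\tag{8}$$

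Since $Y\ge0$, this completes part 1.

*Bounding the missed advantage.* The numbers $y_C$ are independent of which cells are open. Given these numbers, (7) shows that the significant pieces with $i(C)\ge1$ are open independently with probabilities at least $\eta y_C/(4\ell)$. Each has $y_C\le2\ell\Phi$. Chernoff's inequality gives

$$Y\ge\frac\eta{8\ell}\sum_{i(C)\ge1}y_C^2-2\ell^2\Phi.$$

Now suppose that $G\le102\Lambda\ell\Phi$. Then $Y\le220\Lambda\ell\Phi$ by (8), and so

$$\sum_{i(C)=0}y_C\le220\Lambda\ell\Phi,\qquad\sum_{i(C)\ge1}y_C^2\le1776\,\Lambda\ell^3KT.$$

By Cauchy–Schwarz, the second group has $\sum y_C\le43\Lambda^{1/2}\ell^{3/2}\Phi^*$. The pieces that are not significant contribute at most $16\Lambda\ell\sum_C\sqrt{Kn_C}\le16\Lambda\ell\Phi^*$ to $A$. Adding the three groups, with $A_C=4\Lambda y_C$, proves part 3.

The total failure probability is at most $(6+3\Lambda+QL)e^{-\ell}\le10QLe^{-\ell}$. ∎

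**Proof of Lemma 3.** Let $N_j=|X\cap J_j|$ and $\bar N=\frac1m\sum_jN_j$. The density of $z$ is at most $2$, so $E\bar N\le2nw$. Hence $P(\bar N\ge m/2)\le4nw/m$.

Fix $j$, and define

$$h=\mathbf 1_{[(j-1)w,\,jw)}-\tfrac1m\mathbf 1_{[0,\,mw)},\qquad\kappa(y)=\int h(y')\,h(y'+y)\,dy'.$$

Then $\kappa$ vanishes outside $[-mw,mw]$. It satisfies $|\kappa|\le\int h^2\le w$ and $\int\kappa=(\int h)^2=0$. Since $N_j-\bar N=\sum_{x\in X}h(u\cdot x-z)$, extending the integral over $z$ to the whole line gives

$$E(N_j-\bar N)^2\le2\sum_{x,x'\in X}E_u\,\kappa\big(u\cdot(x-x')\big).$$

In three dimensions, Archimedes' theorem says that $u\cdot(x-x')$ is uniform on $[-|x-x'|,|x-x'|]$. Every term with $|x-x'|\ge mw$ is therefore exactly zero. At most $40n$ terms remain, so $E(N_j-\bar N)^2\le80nw$.

By Markov's inequality and a union bound over $j$, the probability that some $N_j-\bar N$ reaches $m/2$ is at most $320nw/m$. Adding the two probabilities proves the lemma. ∎

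**Proof of Lemma 4.** Condition on which rounds visit $v$. The observations in those rounds are i.i.d. from the conditional distribution on $v$. Lemma 1 applies after further conditioning on these observations and on the incumbent's sampled recommendations.

For the incumbent, we may take $\lambda=\eta^2$. The expected loss on any initial segment is then at most $\eta+2\eta Km\le\eta Kn\mu(v)$, since $m\le n\mu(v)/4$ by (3).

The expected number of visits is at least $4m$, and $m\ge\ell^3/32$. By Chernoff's inequality, there are at least $2m$ visits. The conditional means of the $m$ reward differences average to the gain of the averaged policy divided by $\mu(v)$. Azuma's inequality and $\hat\mu(v)/4\le\mu(v)$ then show that the certificate is at most the gain.

Inequality (5) is trivial if $\Delta_v\le0$ or $\eta<1/n$. Otherwise, apply Lemma 1 to a canonical tree with at most $s_v$ splits that agrees with $\psi^*$ on $v$. For this tree, $\lambda\le3\ell(1+s_v)$. Combining the result with Azuma's inequality gives

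$$Z\ge\frac{\Delta_v}{\mu(v)}-\sqrt{\frac{2\ell}m}-\frac{6\ell(1+s_v)}{\eta m}-2\eta K.$$

Substitute this in the definition of $\gamma$. Inequality (5) follows from $\sqrt{\ell/m}\le\eta+\ell/(\eta m)$, the bound $\hat\mu(v)/m\le32/n$, and (3). ∎
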